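# The Proximal Average: Indecomposable Functions and Universal Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal mappings of $\mathbb R^d$ that fix the origin form a compact convex set, in which convex combinations correspond to proximal averages. Its extreme points come from the convex functions that have no nontrivial decomposition as a proximal average. We prove two theorems for $d\ge2$. First, every nonempty metrizable compact convex set is affinely homeomorphic to a closed face of this set. Hence some convex functions are proximal integrals, but not proximal series, of indecomposable functions. Second, every essentially smooth convex function that is $C^2$ with positive definite Hessian on the interior of its domain is a proximal average of three indecomposable functions, and the number three cannot be lowered. Both theorems fail for $d=1$.

**2020 Mathematics Subject Classification:** Primary 52A41; Secondary 26B25, 46A55, 47H05, 47H09.

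**Keywords:** Baire category, Choquet theory, convex function, extreme point, face, firmly nonexpansive mapping, proximal average, proximal mapping.

## 1 Overview

Into which pieces can a convex function be split by averaging, and how many pieces are needed? Moreau [16] observed that the proximal mappings form a convex set. The *proximal average*, introduced in [4] and developed by Bauschke, Goebel, Lucet and Wang [3], is the operation on functions that realizes the convex combinations in this set. An extension to series and integrals was proposed in [3], and integrals have since been treated in [7, 8]. These works start from given functions and describe their average. We start from the average and look for its constituents. Call a function *indecomposable* if it is a proximal average only in the trivial way (Definition 4.1). By Choquet's theorem, every proper lower semicontinuous convex function on $\mathbb R^d$ is a proximal integral of indecomposable ones.

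*Our goal is to determine which convex sets occur as closed faces for the proximal average, and to decide whether integrals can be replaced by series or by finite averages.* Let $\mathcal P$ be the set of proximal mappings of $\mathbb R^d$ that fix the origin. For $d\ge2$, we prove the following.

- **Universality** (Theorem 6.2). Up to affine homeomorphism, the nonempty closed faces of $\mathcal P$ are exactly the nonempty metrizable compact convex sets. Consequently, each finite number of terms is needed for some function, series are needed for others, and for still others even series do not suffice.
- **Three terms** (Theorem 8.2). If $f$ is essentially smooth, and is $C^2$ with positive definite Hessian on $\operatorname{int}\operatorname{dom}f$, then $f$ is a proximal average of three indecomposable functions. Two do not suffice in general, even for quadratic forms.

The faces and extreme points that we construct remain faces and extreme points among all firmly nonexpansive mappings fixing the origin. Thus the nonexpansive mappings of the Euclidean plane that fix the origin also have every metrizable compact convex set as a face.

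The closest earlier results known to us concern other convex structures. Johansen [11] and Bronshtein [6] showed that, in dimension at least two, the convex functions that are extremal for ordinary addition are dense. Extreme Lipschitz mappings were studied by Farmer [10] for real values, by Bredies, Chirinos Rodriguez and Naldi [5] on finite metric spaces, and by Bargetz, Dymond and Pirk [1] on convex subsets of normed spaces. The model for our first theorem is the Poulsen simplex, whose closed faces include all metrizable simplices [14]. The model for the second is the Kadison–Pedersen theorem on means of unitaries [12], where the number of terms depends on the norm of the operator.

Notation and background occupy Sections 2 and 3. Section 4 introduces indecomposable functions and settles the case $d=1$. Section 5 contains two rigidity lemmas in the plane, which are assembled in Section 6 into a proof of universality. Sections 7 and 8 prove the three-term theorem and do not depend on Sections 5 and 6.

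## 2 Standing Assumptions and Notation

Throughout, $X=\mathbb R^d$ with its Euclidean structure, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$. The Moreau envelope and the proximal mapping of $f\in\Gamma(X)$ are
$$ef(x)=\min_y\big(f(y)+\tfrac12\|x-y\|^2\big),\qquad Pf=(\operatorname{Id}+\partial f)^{-1}.$$
We write $p(\boldsymbol f,\boldsymbol\lambda)$ for the proximal average of $\boldsymbol f=(f_1,\dots,f_n)$ with weights $\boldsymbol\lambda$ and parameter $1$. Other parameters reduce to this one by scaling [3, Remark 4.2(iv)].

A mapping $S\colon X\to X$ is *firmly nonexpansive* if $\|Sx-Sx'\|^2\le\langle Sx-Sx',x-x'\rangle$ for all $x,x'$; equivalently, if $2S-\operatorname{Id}$ is nonexpansive. Set
$$\mathcal N=\{S\mid S\text{ is firmly nonexpansive and }S0=0\},\qquad \mathcal P=\{S\in\mathcal N\mid S\text{ is a proximal mapping}\}. \tag{1}$$
Let $\mathcal H$ be the space of $X$-valued square integrable mappings for the standard Gaussian measure on $X$. For nonexpansive mappings fixing $0$, pointwise convergence, locally uniform convergence and convergence in $\mathcal H$ coincide, and they imply weak\* convergence of the derivatives in $L^\infty$. With this topology, $\mathcal N$ and $\mathcal P$ are metrizable compact convex sets.

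Compact convex sets are always taken in Hausdorff locally convex spaces. A *face* is a convex subset that contains the endpoints of each open segment that it meets. For $S\in\mathcal N$, put
$$W(S)=\{w\mid S+w\in\mathcal N\text{ and }S-w\in\mathcal N\}. \tag{2}$$
The members of $W(S)$ are nonexpansive and fix $0$, and the graph of $W$ is compact. The mapping $S$ is extreme in $\mathcal N$ if and only if $W(S)=\{0\}$.

We write $DS$ for the derivative, $I$ for the identity matrix, and $a\otimes a=aa^{\mathsf T}$. Symmetric matrices carry the semidefinite order, and $A<B$ means that $B-A$ is positive definite.

## 3 Auxiliary Results

**Fact 3.1** (See [16].) *A mapping $T\colon X\to X$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function; equivalently, if $T$ is locally Lipschitz and $DT$ is symmetric with $0\le DT\le I$ almost everywhere. Moreover, $\nabla ef=\operatorname{Id}-Pf=P(f^*)$, and $ef$ determines $f$.*

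**Fact 3.2** (See [3, Theorems 6.2 and 6.7].) *The function $p(\boldsymbol f,\boldsymbol\lambda)\in\Gamma(X)$ has Moreau envelope $\sum_i\lambda_i\,ef_i$ and proximal mapping $\sum_i\lambda_iPf_i$.*

**Fact 3.3 (Choquet)** (See [17, Section 3].) *Every point of a metrizable compact convex set is the barycentre of a Borel probability measure carried by the extreme points.*

**Lemma 3.4** *The following hold.*

(i) *Let $S=\lambda S_1+(1-\lambda)S_2$, where $0<\lambda<1$ and $S_1,S_2$ are firmly nonexpansive. If $Sx=Sx'$, then $S_ix=S_ix'$ for $i=1,2$.*

(ii) *Let $S$ be monotone and Lipschitz on an open convex set, and constant in the direction $\tau$. Then $\langle S,\tau\rangle$ is constant.*

(iii) *If $S\in\mathcal N$ and $w\in W(S)$, then almost everywhere $\|Dw^{\mathsf T}\nu\|^2\le\langle DS\,\nu,\nu\rangle$ for all $\nu\in X$.*

*Proof.* (i): The numbers $\langle S_ix-S_ix',x-x'\rangle\ge\|S_ix-S_ix'\|^2$ have weighted mean zero.

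(ii): Where $A=DS$ exists, $A+A^{\mathsf T}\ge0$ and $A\tau=0$. Hence $(A+A^{\mathsf T})\tau=0$, and so $\nabla\langle S,\tau\rangle=A^{\mathsf T}\tau=0$.

(iii): The matrices $A_\pm=DS\pm Dw$ satisfy $\|2A_\pm^{\mathsf T}-I\|\le1$, i.e., $\|A_\pm^{\mathsf T}\nu\|^2\le\langle A_\pm\nu,\nu\rangle$. Average these two inequalities and use the parallelogram law. ■

## 4 Indecomposable Functions, Series and Integrals

For $b\in X$, the function $f(\cdot-b)-\langle b,\cdot\rangle$ has proximal mapping $Pf+b$. Every $f$ therefore has trivial decompositions, which we disregard.

**Definition 4.1 (indecomposable function)** *A function $f\in\Gamma(X)$ is* indecomposable *if, whenever $f=p\big((g,h),(\lambda,1-\lambda)\big)$ with $g,h\in\Gamma(X)$ and $0<\lambda<1$, the mapping $Pg-Pf$ is constant.*

Let $(\Omega,\mathbb P)$ be a probability space. We call $f$ the *proximal integral* of a family $(f_\omega)$ in $\Gamma(X)$ if, for every $x$, the function $\omega\mapsto ef_\omega(x)$ is integrable with integral $ef(x)$; compare the proximal expectation of [7]. For countable $\Omega$ we speak of a *proximal series*. For finite $\Omega$, Fact 3.2 gives back the proximal average. Set
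$$T_f=Pf-Pf(0)\in\mathcal P.$$

**Proposition 4.2 (reformulation)** *Let $f\in\Gamma(X)$.*

(i) *$f$ is indecomposable if and only if $T_f$ is extreme in $\mathcal P$.*

(ii) *$f$ is a proximal integral over $(\Omega,\mathbb P)$ of indecomposable functions if and only if $T_f=\int T_\omega\,d\mathbb P$ for a measurable family of extreme points $T_\omega$ of $\mathcal P$.*

(iii) *$f$ is a proximal integral of indecomposable functions.*

*Proof.* If $u$ is a Moreau envelope and $0<t\le1$, then $(u(x+th)-u(x))/t$ differs from $u(x+h)-u(x)$ by at most $\|h\|^2$. We may therefore differentiate $ef=\int ef_\omega\,d\mathbb P$, and we get $T_f=\int T_{f_\omega}\,d\mathbb P$.

Conversely, let $T_f=\int T_\omega\,d\mathbb P$ with $T_\omega\in\mathcal P$. Choose $f_\omega$ with $Pf_\omega=T_\omega+Pf(0)$ and $ef_\omega(0)=ef(0)$. Integration along segments gives $ef=\int ef_\omega\,d\mathbb P$. The case of a two-point space proves (i), the general case proves (ii), and Fact 3.3 yields (iii). ■

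**Example 4.3 (indicator and support functions)** Let $C$ be nonempty, closed and convex, and suppose that its projector is $P_C=\lambda S_1+(1-\lambda)S_2$ as in Lemma 3.4(i). Then $S_i=S_i\circ P_C$. The same lemma, applied to $\operatorname{Id}-P_C$, shows that $\operatorname{Id}-S_i$ is constant on $C$. Hence $S_i-P_C$ is constant, and $\iota_C$ is indecomposable. In particular, $0$ and $\operatorname{Id}$ are extreme in $\mathcal N$. Since $S\mapsto\operatorname{Id}-S$ is an affine involution of both $\mathcal P$ and $\mathcal N$, conjugation preserves indecomposability. Thus support functions are indecomposable as well.

**Proposition 4.4 (the real line)** *Let $d=1$. Then $T\in\mathcal P$ is extreme if and only if $T'\in\{0,1\}$ almost everywhere, and every face with more than one point is infinite-dimensional. Every $f\in\Gamma(\mathbb R)$ is a proximal series of indecomposable functions. If $T_f'$ is continuous and nonconstant, then no finite average suffices.*

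*Proof.* Differentiation identifies $\mathcal P$ with $\{g\in L^\infty\mid0\le g\le1\}$. Functions with values in $\{0,1\}$ are extreme. Any other $g$ lies in some interval $[\varepsilon,1-\varepsilon]$ on a set of positive measure, where it can be perturbed freely. The binary expansion $g=\sum_{k\ge1}2^{-k}g_k$ gives the series. A finite average of extreme points takes only finitely many values, up to a null set. ■

## 5 Crossings and Couplers

Let $(r_k)_{k\ge1}$ enumerate the rationals in $]0,1[$, and set
$$\gamma(t)=\tfrac12t^2+\sum_{k\ge1}2^{-k}\max\{t-r_k,0\}+\iota_{[0,1]}(t),\qquad\sigma=(\partial\gamma)^{-1}. \tag{3}$$
The function $\sigma$ is nondecreasing and nonexpansive. It equals $0$ on $]-\infty,0]$ and $1$ on $[2,+\infty[$, and it is constant on each interval $\partial\gamma(r_k)$. Hence it is locally constant on a dense open set $G\supseteq\mathbb R\smallsetminus[0,2]$. The intervals $\partial\gamma(r_k)$ have total length $1$, so $\sigma'=1_E$ almost everywhere, where $E\subseteq[0,2]$ has measure $1$.

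We say that $S$ *factors through* $T$ on a set $O$ if $x,x'\in O$ and $Tx=Tx'$ imply $Sx=Sx'$.

**Lemma 5.1 (crossing)** *Let $S$ be monotone and Lipschitz on an open convex set $O\subseteq\mathbb R^2$. If $S$ factors through $x\mapsto(\sigma(x_1),\sigma(x_2))$ on $O$, then $Sx=(u(x_1),v(x_2))$ on $O$, where $u$ and $v$ are locally constant on $G$.*

*Proof.* Let $J$ be a component of $G$. On $O\cap(J\times\mathbb R)$, the mapping $S$ is constant in the direction $(1,0)$. By Lemma 3.4(ii), its first coordinate is constant there. Since $G$ is dense and $S$ is continuous, this coordinate is constant on every vertical section of $O$. The second coordinate is treated in the same way. ■

At a crossing, the two profiles $u$ and $v$ are independent. The next lemma modifies the crossing inside a square so that only one scalar parameter remains.

**Lemma 5.2 (coupler)** *Let $\rho_1,\rho_2>0$. There is a Lipschitz gradient mapping $\Pi\colon\mathbb R^2\to\mathbb R^2$ with the following properties.*

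(i) *$0\le D\Pi\le2\operatorname{diag}(\rho_1,\rho_2)$ almost everywhere.*

(ii) *$\Pi x=(\rho_1\sigma(x_1),\rho_2\sigma(x_2))$ for $x\notin\,]0,2[^2$.*

(iii) *If $S$ is monotone and continuous on an open set $O\supseteq[0,2]^2$ and factors through $\Pi$ on $O$, then $S-z\Pi$ is constant on $O$ for some $z\ge0$.*

*Proof.* Let $R=[0,\rho_1]\times[0,\rho_2]$, let $(q_k)_{k\ge1}$ be dense in $[-\rho_2,\rho_1]$, and set
$$\Phi(y)=\sum_{i=1}^2\rho_i\gamma(y_i/\rho_i),\qquad\chi(y)=\prod_{i=1}^2y_i^2(\rho_i-y_i)^2,\qquad\kappa(t)=\sum_{k\ge1}2^{-k}|t-q_k|.$$
Put $\Psi(y)=\Phi(y)+\varepsilon\chi(y)\kappa(y_1-y_2)$, where $\varepsilon>0$.

Write $\kappa$ as the supremum of its tangent lines. Since $\chi\ge0$, the function $\chi(y)\kappa(y_1-y_2)$ is then a supremum of polynomials whose Hessians are uniformly bounded on $R$. Also, $\Phi-\sum_i y_i^2/(2\rho_i)$ is convex. Hence $\Psi-\sum_i y_i^2/(4\rho_i)$ is convex for small $\varepsilon$. Fix such an $\varepsilon$ and let $\Pi=\nabla\Psi^*=(\partial\Psi)^{-1}$. Then (i) holds.

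For $y\in R$, we have
$$\partial\Phi(y)+\varepsilon\kappa(y_1-y_2)\nabla\chi(y)+\varepsilon\chi(y)\,\partial\kappa(y_1-y_2)\,(1,-1)\subseteq\partial\Psi(y), \tag{4}$$
because each vector on the left is a Fréchet subgradient of the convex function $\Psi$. On the boundary of $R$, (4) reads $\partial\Phi(y)\subseteq\partial\Psi(y)$. For $x\notin\,]0,2[^2$, the point $(\partial\Phi)^{-1}x=(\rho_1\sigma(x_1),\rho_2\sigma(x_2))$ lies on that boundary. This proves (ii). It follows that $\partial\Psi(y)\subseteq\,]0,2[^2$ for $y\in\operatorname{int}R$, and that $\Pi([0,2]^2)=R$.

Let $S$ be as in (iii). Then $S=\psi\circ\Pi$ on $O$, where $\psi\colon R\to\mathbb R^2$ is continuous by compactness of $[0,2]^2$. For $y\in\operatorname{int}R$, let $\xi(y)$ be the vector on the left of (4) obtained from the midpoints of the intervals $\partial\gamma(y_i/\rho_i)$ and $\partial\kappa(y_1-y_2)$. It is built from monotone and Lipschitz functions, so it has bounded variation along every compact segment $J\subseteq\operatorname{int}R$.

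Suppose that $J$ lies on one of the lines
$$y_1=\rho_1r_k,\qquad y_2=\rho_2r_k,\qquad y_1-y_2=q_k,$$
and let $\nu$ be $(1,0)$, $(0,1)$ or $(1,-1)$, respectively. By (4), there is $r>0$ such that $\xi(y)\pm r\nu\in\partial\Psi(y)$ for all $y\in J$. Monotonicity of $S$ at the points $\xi(y)\pm r\nu$ and $\xi(y')$ gives
$$r\,|\langle\psi(y)-\psi(y'),\nu\rangle|\le\|\psi(y)-\psi(y')\|\,\|\xi(y)-\xi(y')\|\qquad(y,y'\in J). \tag{5}$$
Sum (5) over a partition of $J$ and let the mesh tend to zero. The right side tends to zero, since $\psi$ is uniformly continuous and $\xi$ has bounded variation. Thus $\langle\psi,\nu\rangle$ is constant on $J$.

By density and continuity, the same holds on all vertical, horizontal and diagonal segments in $R$. Hence $\psi(y)=(u(y_1),v(y_2))$, and
$$u(s+h)-u(s)=v(t+h)-v(t)$$
whenever both sides are defined. The continuous functions $u$ and $v$ are therefore affine with a common slope $z$. Monotonicity of $S$ forces $z\ge0$. ■

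**Remark 5.3 (oblique coordinates)** Let $\ell,\ell'$ be affine functions on $\mathbb R^2$ with linearly independent gradients, and let $L$ be the matrix with rows $\nabla\ell,\nabla\ell'$. The mapping $x\mapsto L^{\mathsf T}S(\ell(x),\ell'(x))$ is monotone if and only if $S$ is. Both lemmas therefore apply in the coordinates $(\ell,\ell')$. Their conclusions become $S=u(\ell)\nabla\ell+v(\ell')\nabla\ell'$ and $S=zL^{\mathsf T}\Pi(\ell,\ell')+\text{const}$.

**Remark 5.4 (origin of the construction)** By Airy's classical correspondence, a planar Hessian is a rotated equilibrium stress field. In this language, a coupler is a region that supports only one stress, up to a factor. The idea was suggested by the extremal materials of Milton and Cherkaev [15] and of Sigmund [18]. The network in the next section is a truss whose forces obey prescribed linear equations.

## 6 Universality

We first encode a compact convex set by additions, using slack variables as in linear programming.

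**Lemma 6.1** *Let $K$ be a nonempty metrizable compact convex set. There is a system of relations*
$$z_{c_k}=\theta_kz_{a_k}+\theta_k'z_{b_k}\qquad(k=0,1,2,\dots), \tag{6}$$
*in variables $z_0,z_1,\dots$ and with $\theta_k,\theta_k'>0$, whose cone $Z$ of nonnegative solutions has the following properties.*

(i) *The set $\{z\in Z\mid z_0=1\}$, with the product topology, is affinely homeomorphic to $K$.*

(ii) *For each $j$ there is $C_j$ such that $z_j\le C_jz_0$ on $Z$.*

*Moreover, we may assume that every variable occurs in (6), and that relation $0$ is $z_0=\frac23z_0+\frac13z_0$.*

*Proof.* A separating sequence of continuous affine functions embeds $K$ in $[0,1]^{\mathbb N}$. By separation and the Lindelöf property, $K$ is then the set of nonnegative solutions $(x_i)$ of countably many affine inequalities, each in finitely many variables. Include the inequalities $x_i\le1$.

Make the inequalities homogeneous with a variable $z_0$, and turn them into equations with nonnegative slack variables. Move negative terms to the other side and add $z_0+z_0$ to both sides. Each equation now equates two sums of at least two terms with positive coefficients. Introduce a variable for every partial sum of at least two terms, using the same variable for the two complete sums. This produces relations of the form (6).

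On $Z$, every variable is a linear function of $z_0$ and finitely many $x_i$, and $0\le x_i\le z_0$. This gives (i) and (ii). Finally, add the trivial relations $z_j=\frac23z_j+\frac13z_j$. ■

**Theorem 6.2 (universality)** *Let $d\ge2$ and let $K$ be a nonempty metrizable compact convex set. Then $K$ is affinely homeomorphic to a set $\mathcal F\subseteq\mathcal P$ that is a closed face of $\mathcal N$, and hence of $\mathcal P$.*

*Proof.* By Lemma 3.4(i), the members of $\mathcal N$ that depend only on $(x_1,x_2)$ form a closed face. By Lemma 3.4(ii), they take values in $\mathbb R^2\times\{0\}$. We may therefore assume that $d=2$. Take the system (6) from Lemma 6.1.

*Step 1: the layout.* Let $M$ be large. For $j,k\ge0$ and $m\in\{1,2,-1,3\}$, set
$$\ell_j(x)=x_2-M(j+\sqrt2),\qquad\ell_{k,m}(x)=x_2-m(x_1-100^kM).$$
*Wire* $j$ is the strip $\{0\le\ell_j\le2\}$. *Star* $k$ has centre $(100^kM,0)$ and four *arms*. The arm $(k,m)$ is the part of $\{0\le\ell_{k,m}\le2\}$ in the half-plane $x_1\ge100^kM$ if $m\in\{1,2\}$, and in the half-plane $x_1\le100^kM$ if $m\in\{-1,3\}$. Wires and arms are called *bands*, and $\ell_B$ is the affine function of a band $B$. The arms with $m\in\{1,2,-1\}$ point upwards and cross every wire.

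We claim that, apart from the centres, no point lies on three of the lines $\{\ell_B=0\}$. Two oblique lines meet at a height in $M\mathbb Q$, hence not on the line of a wire. If three oblique lines meet at a nonzero height, then they have distinct slopes $m,m',m''$ and belong to distinct stars $k>k'>k''$. This gives the contradiction
$$99\le\frac{100^k-100^{k'}}{100^{k'}-100^{k''}}=\frac{1/m'-1/m}{1/m''-1/m'}\le12.$$

For $M=1$, all these lines belong to one locally finite $\mathbb Z^2$-periodic arrangement. Hence, for large $M$, parallel bands are disjoint, and the open discs of radius $100$ about the intersection points of the lines are far apart. Each disc meets only bands whose lines pass through its centre. Two bands can overlap only within distance $10$ of the intersection point of their lines. Every bounded set meets finitely many bands.

*Step 2: the mappings $T_z$.* Give wire $j$ the *label* $j$ and a *weight* $\rho_j>0$. Give the arms $(k,1)$, $(k,2)$, $(k,-1)$ the labels $a_k,b_k,c_k$ and the weights $2\theta_k\eta_k$, $4\theta_k'\eta_k$, $\eta_k$, respectively. The numbers $\rho_j,\eta_k>0$ are chosen below. For $z\in Z$, a band $B$ with label $j$ and weight $\rho_B$ has the *load* $t_B=\rho_Bz_j$. The remaining arm has the load $t_{k,3}=(2t_{k,1}+3t_{k,2})/4$.

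Since $\nabla\ell_{k,m}=(-m,1)$, real numbers $t_m$ satisfy
$$\sum_{m\in\{1,2\}}t_m\nabla\ell_{k,m}=\sum_{m\in\{-1,3\}}t_m\nabla\ell_{k,m}\quad\Longleftrightarrow\quad t_{-1}=\frac{2t_1+t_2}4,\quad t_3=\frac{2t_1+3t_2}4. \tag{7}$$
For the loads of star $k$, the equation for $t_{-1}$ is exactly relation $k$ of (6). So the loads satisfy (7).

To a wire $B$ attach the mapping $t_B\sigma(\ell_B)\nabla\ell_B$. To star $k$ attach the mapping that equals, on each of its two half-planes, the sum of $t_B\sigma(\ell_B)\nabla\ell_B$ over the two arms in that half-plane. All four functions $\ell_{k,m}$ equal $x_2$ on the dividing line, so (7) shows that this mapping is continuous.

*Mark* the crossing of each labelled arm $B$ with the wire $B'$ that has the same label $j$. On the parallelogram $B\cap B'$, replace the two terms $t_B\sigma(\ell_B)\nabla\ell_B+t_{B'}\sigma(\ell_{B'})\nabla\ell_{B'}$ by
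$$z_jL^{\mathsf T}\Pi(\ell_B,\ell_{B'}).$$
Here $\Pi$ is the coupler for $(\rho_B,\rho_{B'})$ and $L$ is as in Remark 5.3. Lemma 5.2(ii) shows that continuity is preserved.

Let $T_z$ be the sum of all wire and star mappings, each normalized to vanish at $0$, with these replacements. The sum is locally finite. The mapping $T_z$ is locally Lipschitz, $DT_z$ is symmetric and positive semidefinite, and
$$DT_z(x)=\sum_{B\ni x}t_B\,1_E(\ell_B(x))\,\nabla\ell_B\otimes\nabla\ell_B \tag{8}$$
almost everywhere outside the marked parallelograms. The map $z\mapsto T_z$ is linear and continuous. It is injective, since $z_j$ can be read off on wire $j$.

Choose $\eta_0=3/4$. For $m=1,2,-1,3$, the arms of star $0$ then have the loads $z_0,z_0,\frac34z_0,\frac54z_0$. The corresponding values of $t_B\|\nabla\ell_B\|^2$ are $2z_0,5z_0,\frac32z_0,\frac{25}2z_0$. By Lemma 6.1(ii), we can choose the $\rho_j$ and the other $\eta_k$ so that $t_B\|\nabla\ell_B\|^2\le z_0/10$ for every other band and every $z\in Z$.

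On a subset of positive measure of the overlap of the two left arms of star $0$,
$$DT_z=z_0\begin{pmatrix}12&-3\\-3&2\end{pmatrix}.$$
This matrix has norm $\Lambda z_0$, where $\Lambda=7+\sqrt{34}>12.8$. Elsewhere, $\|DT_z\|\le12.6\,z_0$ outside the marked parallelograms by (8), and $\|DT_z\|\le2(5+0.1)z_0$ inside them by Lemma 5.2(i). Thus the Lipschitz constant of $T_z$ is exactly $\Lambda z_0$. By Fact 3.1,
$$T_z\in\mathcal N\iff T_z\in\mathcal P\iff z_0\le1/\Lambda. \tag{9}$$

*Step 3: rigidity.* Let $\mathcal G$ be the set of all $S\in\mathcal N$ such that $Sx=Sx'$ whenever $T_zx=T_zx'$ for all $z\in Z$. By Lemma 3.4(i), $\mathcal G$ is a closed face of $\mathcal N$. We show that every $S\in\mathcal G$ equals some $T_z$.

Off the bands, $S$ is locally constant. Near the bands, we have three descriptions.

(a) Consider an open rectangle that covers the full width of a stretch of a band $B$ and meets no other band. There $S$ is constant in the direction of $B$. By Lemma 3.4(ii), $S=u(\ell_B)\nabla\ell_B+\text{const}$.

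(b) Consider the disc about an unmarked crossing of two bands, or the open left or right half of the disc about the centre of a star. Exactly two bands $B,B'$ are present. By Lemma 5.1, $S=u(\ell_B)\nabla\ell_B+v(\ell_{B'})\nabla\ell_{B'}$, where $u'$ and $v'$ vanish off $[0,2]$.

(c) On the disc about a marked crossing, Lemma 5.2 gives $S=\zeta L^{\mathsf T}\Pi(\ell_B,\ell_{B'})+\text{const}$ for some $\zeta\ge0$. Outside the parallelogram, this has the form (b), with $u'=\zeta\rho_B1_E$ and $v'=\zeta\rho_{B'}1_E$.

Each band $B$, except for the end segment of an arm, is covered by a chain of such sets. Consecutive sets share a full-width stretch of $B$ that meets no other band. Hence the derivative of the profile belonging to $B$ is the same function $g_B\in L^\infty[0,2]$ along the whole chain.

Every wire has a marked crossing, because every variable occurs in (6). By (c), there are numbers $z_j\ge0$ such that $g_B=\rho_Bz_j1_E$ for wire $j$, and then for every arm with label $j$.

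Now use the continuity of $S$ across the vertical diameter of the disc about the centre of star $k$. Differentiating the two expressions from (b) along this diameter, we see that the numbers $g_{k,m}(s)$ satisfy (7) for almost every $s\in[0,2]$. Since $E$ has positive measure, $z$ satisfies relation $k$, and $g_{k,3}=t_{k,3}1_E$. Thus $z\in Z$ and $DS=DT_z$ almost everywhere. Hence $S=T_z$.

*Step 4: conclusion.* By Step 3 and (9), $\mathcal G=\{T_z\mid z\in Z,\ z_0\le1/\Lambda\}$. Therefore
$$\mathcal F=\{T_z\mid z\in Z,\ z_0=1/\Lambda\}\subseteq\mathcal P$$
is a face of $\mathcal G$, and so of $\mathcal N$. It is the image of $K$ under a continuous affine injection. Hence it is closed and affinely homeomorphic to $K$. ■

**Corollary 6.3 (averages, series and integrals are all needed)** *Let $d\ge2$. Then $\Gamma(X)$ contains*

(i) *for each $n\ge1$, a function that is a proximal average of $n$, but not of fewer, indecomposable functions;*

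(ii) *a function that is a proximal series, but not a finite proximal average, of indecomposable functions;*

(iii) *a function that is not a proximal series of indecomposable functions.*

*Proof.* Let $K$ be the set of probability measures on $[0,1]$ with the weak\* topology. Its extreme points are the Dirac measures. For $\pi\in K$, choose $f$ such that $T_f$ is the corresponding point of $\mathcal F$. If $T_f=\sum_i\lambda_iT_i$ is a finite or countable convex combination in $\mathcal P$ with all $\lambda_i>0$, then every $T_i$ lies in the face $\mathcal F$. So the representations of $T_f$ by extreme points of $\mathcal P$ correspond exactly to the representations $\pi=\sum_i\lambda_i\delta_{s_i}$. Take $\pi$ purely atomic with $n$ atoms, purely atomic with infinitely many atoms, or equal to Lebesgue measure, and apply Proposition 4.2. ■

**Remark 6.4 (nonexpansive mappings and monotone operators)** Through $S\mapsto2S-\operatorname{Id}$, Theorem 6.2 also applies to the set of nonexpansive mappings of $\mathbb R^d$, $d\ge2$, that fix $0$. Firmly nonexpansive mappings are the resolvents of maximally monotone operators, so the same universality holds for the resolvent average of [2].

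## 7 Laminations

In this section, $d\ge2$ and
$$T\in\mathcal P\text{ is of class }C^1\text{ and }0<DT<I\text{ everywhere}. \tag{10}$$
We also fix $n$, and assume that
$$n=3,\qquad\text{or}\qquad n=2\text{ and }DT\le\tfrac13I\text{ everywhere}. \tag{11}$$
A *state* is an $n$-tuple $\boldsymbol A=(A_i)$ of symmetric matrices with $0<A_i<I$. For $s\in\mathbb R^n$, write $\boldsymbol A+s\,a\otimes a=(A_i+s_i\,a\otimes a)_i$. Let $\mathcal X_0$ be the set of all $\boldsymbol T=(T_i)\in\mathcal P^n$ of class $C^1$ such that $\frac1n\sum_iT_i=T$ and $D\boldsymbol T(x)$ is a state for every $x$. It contains $(T,\dots,T)$.

The *strong topology* on $\mathcal X_0$ is that of $L^1_{\rm loc}$ convergence of the derivatives. Strong convergence implies pointwise convergence.

We combine rank-one oscillations with a category argument, as in the theory of differential inclusions [9, 13]. Here the oscillations are concentrated on thin layers, and they serve to shrink $W(T_1)$.

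**Lemma 7.1 (thin layers)** *Let $\boldsymbol T\in\mathcal X_0$, $x_0\in X$, $\|a\|=1$ and $\varepsilon>0$. Let $s\in C_c^\infty(X;\mathbb R^n)$ satisfy $\sum_is_i=0$, and suppose that $D\boldsymbol T+s\,a\otimes a$ is everywhere a state. Then for all large $N$ there is $\boldsymbol T'\in\mathcal X_0$ with $\|D\boldsymbol T'-D\boldsymbol T\|_{L^1}<\varepsilon$ and*
$$D\boldsymbol T'(x)=D\boldsymbol T(x)+s(x)\,a\otimes a\quad\text{whenever }N\langle x-x_0,a\rangle\in\mathbb Z. \tag{12}$$

*Proof.* For small $\theta>0$, the tuples $D\boldsymbol T(x)+ts(x)\,a\otimes a$ with $x\in\operatorname{supp}s$ and $-\theta\le t\le1$ form a compact set of states. Choose a smooth, even, $1$-periodic function $h$ with $h(0)=0$, $h''(0)=1$ and $-\theta\le h''\le1$. Since $h''$ has mean zero, $\int_0^1|h''|\le2\theta$. Set
$$v_i(x)=N^{-2}s_i(x)\,h(N\langle x-x_0,a\rangle),\qquad T_i'=T_i+\nabla v_i-\nabla v_i(0).$$
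Then $D^2v_i=s_i\,h''(N\langle x-x_0,a\rangle)\,a\otimes a+O(1/N)$ uniformly, and the error vanishes on the hyperplanes in (12). Take $\theta$ small and then $N$ large. ■

For $A>0$ and $\|a\|=1$, set $c(A,a)=1/\langle A^{-1}a,a\rangle$. Then $A-t\,a\otimes a>0$ if and only if $t<c(A,a)$. Moreover, $c(A,a)\le\langle Aa,a\rangle$, with equality when $a$ is an eigenvector. Define open sets of states by
$$\Omega_a^-=\Big\{\boldsymbol A\ \Big|\ c(A_1,a)<\sum_{i\ge2}c(I-A_i,a)\Big\},\qquad\Omega_a^+=\Big\{\boldsymbol A\ \Big|\ c(I-A_1,a)<\sum_{i\ge2}c(A_i,a)\Big\}.$$
In $\Omega_a^-$, the matrix $A_1$ can be lowered along $a\otimes a$ until it is singular, while the other matrices absorb the change. In $\Omega_a^+$, the same is true of $I-A_1$.

**Lemma 7.2** *If $\boldsymbol T\in\mathcal X_0$ and $x\in X$, then $D\boldsymbol T(x)\in\Omega_a^-\cup\Omega_a^+$ for some unit vector $a$.*

*Proof.* Let $\boldsymbol A=D\boldsymbol T(x)$, and let $a$ be a unit eigenvector of $A_2$ with eigenvalue $t$. If $\boldsymbol A$ lies in neither set, then
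$$\langle A_1a,a\rangle\ge1-t+\sum_{i\ge3}c(I-A_i,a),\qquad1-\langle A_1a,a\rangle\ge t+\sum_{i\ge3}c(A_i,a).$$
For $n=3$, adding these inequalities gives a contradiction. For $n=2$, they give $\langle DT(x)a,a\rangle=\frac12$, contrary to (11). ■

Let $a\perp\tau$ be unit vectors, let $\varphi\in C_c(X)$, and let $\omega\in C_c(\Omega_a^-)$. For $\boldsymbol T\in\mathcal X_0$, define
$$\nu_{\boldsymbol T}=\varphi\,\omega(D\boldsymbol T)\,(DT_1)^{-1}a,\qquad J(\boldsymbol T)=\max_{w\in W(T_1)}\Big|\int_X\langle Dw\,\tau,\nu_{\boldsymbol T}\rangle\,dx\Big|. \tag{13}$$
For $\omega\in C_c(\Omega_a^+)$, use $I-DT_1$ in place of $DT_1$ in the definition of $\nu_{\boldsymbol T}$.

**Lemma 7.3** *For each such $J$ and each $\varepsilon>0$, the set $\{J<\varepsilon\}$ is strongly open and strongly dense in $\mathcal X_0$.*

*Proof.* We treat $\Omega_a^-$. The other case follows on exchanging each $T_i$ with $\operatorname{Id}-T_i$, since $W(\operatorname{Id}-T_1)=W(T_1)$ and the argument does not use (11).

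The map $\boldsymbol T\mapsto\nu_{\boldsymbol T}$ is continuous from the strong topology to $L^1$. Since the graph of $W$ is compact, $J$ is upper semicontinuous. This proves openness.

Fix $\boldsymbol T\in\mathcal X_0$ and $\eta>0$. Write $\nu=\nu_{\boldsymbol T}$ and $A_i=DT_i$. The continuous field $\nu$ has compact support in the open set $O=\{x\mid D\boldsymbol T(x)\in\Omega_a^-\}$. Take $\zeta\in C_c(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\nu$. For $0<\delta<1$, set
$$s_1=-(1-\delta)\,\zeta\,c(A_1,a),\qquad s_i=-s_1\,\frac{c(I-A_i,a)}{\sum_{j\ge2}c(I-A_j,a)}\quad(i\ge2).$$
Then $\sum_is_i=0$, the tuple $D\boldsymbol T+s\,a\otimes a$ is everywhere a state, and
$$\langle(A_1+s_1\,a\otimes a)\nu,\nu\rangle=\delta\langle A_1\nu,\nu\rangle.$$
Choose $\delta$ so that this is everywhere less than $\eta^2$. Replace $s$ by a smooth uniform approximation that has compact support and sum zero and preserves the strict inequalities.

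Let $\boldsymbol T'$ be given by Lemma 7.1 with $x_0=0$. By continuity, $\langle DT_1'\nu,\nu\rangle<\eta^2$ on a slab around each hyperplane $\{\langle x,a\rangle=j/N\}$, $j\in\mathbb Z$. Let $w\in W(T_1')$. Lemma 3.4(iii) gives $|\langle Dw\,\tau,\nu\rangle|\le\eta$ almost everywhere on these slabs.

Fix an open ball containing $\operatorname{supp}\varphi$, and a smooth field $\tilde\nu$ supported in that ball with $\|\tilde\nu-\nu\|_\infty\le\eta$. The function
$$g(t)=-\int_{\langle x,a\rangle=t}\langle w,\partial_\tau\tilde\nu\rangle$$
is Lipschitz, with a constant that depends only on $\tilde\nu$. Since $\tau\perp a$, integration by parts shows that $g(t)=\int_{\langle x,a\rangle=t}\langle Dw\,\tau,\tilde\nu\rangle$ for almost every $t$. Hence $|g(j/N)|$ is at most $\eta$ times a constant depending only on the ball. Integrating in $t$, we obtain
$$\Big|\int_X\langle Dw\,\tau,\nu\rangle\,dx\Big|\le C\eta+C'/N,$$
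where $C$ depends only on the ball, and $C'$ only on the ball and $\tilde\nu$. Thus
$$J(\boldsymbol T')\le C\eta+C'/N+\|\nu_{\boldsymbol T'}-\nu_{\boldsymbol T}\|_{L^1}.$$
Choose first $\eta$ small, then the $L^1$ tolerance in Lemma 7.1 small, and finally $N$ large. ■

**Proposition 7.4 (asymptotic rigidity)** *Let $\boldsymbol T\in\mathcal X_0$, and suppose that $DT_1(x)\notin\mathbb RI$ for a dense set of points $x$. Then there is a sequence $\boldsymbol T^k\to\boldsymbol T$ in $\mathcal X_0$ such that every cluster point of every sequence $w_k\in W(T_1^k)$ belongs to $\operatorname{span}\{T_1,\operatorname{Id}\}$.*

*Proof.* Let $a$ range over a countable dense set of unit vectors, and $\tau$ over an orthonormal basis of $a^\perp$. Let $\varphi$ range over a countable family that separates locally integrable functions. Let $\omega$ range over countable families whose sets $\{\omega\ne0\}$ cover $\Omega_a^-$ and $\Omega_a^+$, respectively. Enumerate the resulting functionals (13) as $J_1,J_2,\dots$.

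A finite intersection of dense open sets is dense. So Lemma 7.3 provides $\boldsymbol T^k\to\boldsymbol T$ strongly, with $J_l(\boldsymbol T^k)<1/k$ for $l\le k$.

Let $w$ be a cluster point of $w_k\in W(T_1^k)$. Along a subsequence, $Dw_k\to Dw$ weak\*, while $\nu_{\boldsymbol T^k}\to\nu_{\boldsymbol T}$ in $L^1$. Hence $\int\langle Dw\,\tau,\nu_{\boldsymbol T}\rangle=0$ for all our choices of $a,\tau,\varphi,\omega$.

Let $O^\pm$ be the open set of all $x$ with $D\boldsymbol T(x)\in\bigcup_a\Omega_a^\pm$. For almost every $x\in O^-$, we conclude that each of our vectors $a$ with $D\boldsymbol T(x)\in\Omega_a^-$ is an eigenvector of $Dw(x)^{\mathsf T}DT_1(x)^{-1}$. These vectors are dense in a nonempty open subset of the sphere, so the matrix is scalar. The same argument applies to $O^+$. Thus there are scalar functions $r^\pm$ with
$$Dw=r^-DT_1\ \text{ a.e. on }O^-,\qquad Dw=r^+(I-DT_1)\ \text{ a.e. on }O^+. \tag{14}$$

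On an open ball in $O^-$, the mapping $T_1$ is a $C^1$ diffeomorphism onto a connected open set. The locally Lipschitz mapping $\psi=w\circ T_1^{-1}$ satisfies $D\psi=rI$, where $r=r^-\circ T_1^{-1}$. Given $j$, pick $i\ne j$, which is possible because $d\ge2$. In the sense of distributions, $\partial_jr=\partial_i\partial_j\psi_i=0$. So $r^-$ is constant on the ball. Likewise, $r^+$ is constant on each open ball in $O^+$.

By Lemma 7.2, balls of these two types cover $X$. Overlapping balls of the same type have the same constant. If balls of different types overlap, then $(r^-+r^+)DT_1=r^+I$ on the overlap, and the hypothesis on $DT_1$ forces $r^-=r^+=0$. Since $X$ is connected, either all the constants vanish, or all the balls have the same type and the same constant. As $w(0)=0$, the mapping $w$ is a multiple of $T_1$ or of $\operatorname{Id}-T_1$. ■

## 8 Averages of Three Indecomposable Functions

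For a mapping $S$ and $x\ne x'$, put
$$Q_S(x,x')=\frac{\langle Sx-Sx',x-x'\rangle}{\|x-x'\|^2},\qquad\alpha(S)=\inf Q_S,\qquad\beta(S)=\sup Q_S.$$
If $S\in\mathcal P$, then $\alpha(S)I\le DS\le\beta(S)I$. If $w\in W(S)$, then $|Q_w|\le\min\{Q_S,1-Q_S\}$. Since $Q_{tS+r\operatorname{Id}}=tQ_S+r$, every $S\in\mathcal P$ with $W(S)\subseteq\operatorname{span}\{S,\operatorname{Id}\}$ satisfies
$$\alpha(S)=0\ \Rightarrow\ W(S)\subseteq\mathbb RS,\qquad\qquad\alpha(S)=0,\ \beta(S)=1\ \Rightarrow\ W(S)=\{0\}. \tag{15}$$

**Proposition 8.1** *Assume $d\ge2$, (10) and (11). Then $T=\frac1n\sum_iT_i$, where the mappings $T_i\in\mathcal P$ have the following properties.*

(i) *$T_i\notin\mathbb R\operatorname{Id}$ and $W(T_i)\subseteq\operatorname{span}\{T_i,\operatorname{Id}\}$.*

(ii) *If some $DT(x_0)$ has an eigenvalue greater than $1/n$, then $\beta(T_i)=1$.*

(iii) *If some $DT(x_0)$ has an eigenvalue less than $1-1/n$, then $\alpha(T_i)=0$.*

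*Proof.* Let $\mathcal X$ be the closure of $\mathcal X_0$ in the compact metrizable space $\mathcal P^n$. By Baire's theorem and symmetry in the indices, it suffices to show that each property holds for $i=1$ on a residual subset of $\mathcal X$.

(i): We first check that the tuples in Proposition 7.4 are dense. Let $\boldsymbol T\in\mathcal X_0$. On each unit lattice cube, let $v$ be a positive multiple of $\prod_j\sin^4(\pi x_j)$. Then $v$ is $C^2$. Choose the multiples so small that replacing $(T_1,T_2)$ by $(T_1+t\nabla v,T_2-t\nabla v)$ keeps the tuple in $\mathcal X_0$ for $|t|\le1$. We have $\partial_1\partial_2v\ne0$ on a dense set. So, for each ball with rational centre and radius, at most one $t$ makes $DT_1+tD^2v$ scalar throughout that ball. All but countably many $t$ therefore give a tuple as required.

In particular, the open set $\mathcal X'=\{\boldsymbol T\in\mathcal X\mid T_1\notin\mathbb R\operatorname{Id}\}$ is dense. On $\mathcal X'$, the function
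$$\Delta(\boldsymbol T)=\max_{w\in W(T_1)}\operatorname{dist}_{\mathcal H}\big(w,\operatorname{span}\{T_1,\operatorname{Id}\}\big)$$
is upper semicontinuous, because the graph of $W$ is compact and the span varies continuously. By Proposition 7.4, each open set $\{\Delta<1/k\}$ is dense. Thus $\{\Delta=0\}$ is residual.

(ii): For $\varepsilon>0$, the set $\{\beta(T_1)>1-\varepsilon\}$ is open. We show that it is dense. The states with mean $DT(x_0)$ form a convex, relatively open subset of an affine space. The directions $s\,a\otimes a$ with $\sum_is_i=0$ span the direction space. Hence any two such states are joined by a finite chain of states, with each step in one of these directions.

One of these states has $\|A_1\|>1-\varepsilon$. Indeed, start from $A_i=DT(x_0)$, and let $t>1/n$ be an eigenvalue. For small $\delta>0$, replace this eigenvalue by $1-\delta$ in $A_1$ and by $(nt-1+\delta)/(n-1)$ in the other matrices.

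Given $\boldsymbol T\in\mathcal X_0$, join $D\boldsymbol T(x_0)$ to this state by a chain. Lemma 7.1, with $s$ supported in a small ball about $x_0$, realizes each step at the point $x_0$ through an arbitrarily small change of the tuple. The final tuple has $\beta(T_1)>1-\varepsilon$.

(iii): Apply the argument for (ii) to the mappings $\operatorname{Id}-T_i$. ■

**Theorem 8.2 (three terms)** *Let $d\ge2$. Let $f\in\Gamma(X)$ be essentially smooth, and of class $C^2$ with positive definite Hessian on $\operatorname{int}\operatorname{dom}f$. Then $f=p\big((f_1,f_2,f_3),\boldsymbol\lambda\big)$ for some weights $\boldsymbol\lambda$ and some indecomposable functions $f_i$. Each $T_{f_i}$ can be taken to be extreme in $\mathcal N$.*

*Proof.* By essential smoothness, $Pf$ is the inverse of $\operatorname{Id}+\nabla f\colon\operatorname{int}\operatorname{dom}f\to X$. The inverse function theorem shows that $T=T_f$ satisfies (10). By Proposition 4.2, it suffices to write $T$ as a convex combination of three members of $\mathcal P$ that are extreme in $\mathcal N$.

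*Case 1: neither $DT\le\frac13I$ everywhere nor $DT\ge\frac23I$ everywhere.* Apply Proposition 8.1 with $n=3$. All three conclusions hold, so (15) shows that $T_1,T_2,T_3$ are extreme in $\mathcal N$.

*Case 2: $DT\le\frac13I$ everywhere.* Apply Proposition 8.1 with $n=2$. Then $\alpha(T_i)=0$ and $\beta_i=\beta(T_i)\in\,]0,1]$. The mapping $S_i=T_i/\beta_i$ belongs to $\mathcal P$, with $\alpha(S_i)=0$ and $\beta(S_i)=1$. Since $\mathcal N$ is convex and contains $0$,
$$\beta_iW(S_i)\subseteq W(T_i)\subseteq\operatorname{span}\{S_i,\operatorname{Id}\}.$$
By (15), $S_i$ is extreme in $\mathcal N$. The zero mapping is extreme by Example 4.3, and
$$T=\frac{\beta_1}2S_1+\frac{\beta_2}2S_2+\Big(1-\frac{\beta_1+\beta_2}2\Big)\,0.$$

*Case 3: $DT\ge\frac23I$ everywhere.* Apply Case 2 to $\operatorname{Id}-T$, and then use the involution $S\mapsto\operatorname{Id}-S$. ■

The theorem covers positive definite quadratic forms, the negative entropy $\sum_j x_j\ln x_j$, and the logarithmic barrier $-\sum_j\ln x_j$. It fails for $d=1$ by Proposition 4.4.

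**Example 8.3 (two terms do not suffice)** Let $d\ge2$ and $f(x)=x_1^2+\frac32\sum_{j\ge2}x_j^2$. Then $T_f=\operatorname{diag}(\frac13,\frac14,\dots,\frac14)$. Suppose that $T_f=\lambda T_1+(1-\lambda)T_2$, where $T_1,T_2$ are extreme in $\mathcal P$ and $\frac12\le\lambda\le1$. Then $DT_1\le\frac23I$, so $\frac32T_1\in\mathcal P$, and extremality gives $T_1=0$. Hence $\lambda<1$ and $DT_2\ge\frac14I$. The same reasoning, applied to $\operatorname{Id}-T_2$, gives $T_2=\operatorname{Id}$. This is impossible, because $T_f$ is not a multiple of $\operatorname{Id}$.

The method also applies to ordinary addition, where it complements the density theorems of [6, 11]. Call a convex function $u\colon X\to\mathbb R$ *extremal* if, whenever $u=g+h$ with $g$ and $h$ convex, $g$ is a multiple of $u$ plus an affine function.

**Corollary 8.4 (sums of two extremal functions)** *Let $d\ge2$, and let $u\in C^2(X)$ have a bounded Hessian that is everywhere positive definite. Then $u$ is the sum of two extremal convex functions.*

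*Proof.* After scaling $u$ and subtracting an affine function, $T=\nabla u$ satisfies (10) and $DT\le\frac14I$. Proposition 8.1 with $n=2$ and (15) give $u=\frac12(u_1+u_2)$, where $T_i=\nabla u_i$ satisfies $0\le DT_i\le\frac12I$ and $W(T_i)\subseteq\mathbb RT_i$.

Let $u_i=g+h$ with $g$ and $h$ convex. Their distributional Hessians lie between $0$ and $\frac12I$, so their gradients are Lipschitz. Transferring a linear function from $g$ to $h$, we may assume that $\nabla g(0)=\nabla h(0)=0$. Then $2\nabla g$ and $2\nabla h$ lie in $\mathcal P$ and have midpoint $T_i$. Hence $\nabla g\in\mathbb RT_i$. ■

**Remark 8.5 (what remains open)** By Corollary 6.3, Theorem 8.2 needs some hypothesis on $f$. We do not know whether it holds for all strongly convex functions with Lipschitz gradient, since Section 7 uses the continuity of $DT$. We have also not given an intrinsic test for the indecomposability of an arbitrary function when $d\ge2$.
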